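\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal Complexity of Discrete Diffusion Sampling:\\ Exact Implementation with Linear Work and Square-Root Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete diffusion models generate data by reversing a continuous-time Markov chain with a learned score. On the hypercube $\{0,1\}^d$, Chen and Ying simulated the reversed chain exactly, so that the KL error is essentially at most the score entropy loss. Their sampler evaluates the score $O(d\log(d/\epsilon\delta))$ times in sequence. We obtain the same guarantee with $(\log 2+o(1))\,d$ expected evaluations, fewer than one per bit. Outside an event whose probability is of the order of the KL bound, these evaluations take $\tilde O(\sqrt D)$ expected parallel rounds. Here $D\le d$ bounds the smaller of the total correlation and the dual total correlation of the data, and the dependence on accuracy is polylogarithmic. The only assumption on the score is a bound on its loss. We also prove that any sampler with this guarantee needs $\Omega(d)$ evaluations, and that $\tilde\Omega(\sqrt D)$ rounds are necessary for $D\le\sqrt d$, even with polynomially many evaluations.
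\end{abstract}

\section{Introduction}
Diffusion models learn to undo a process that turns data into noise. For discrete data such as text and graphs, the noising process is a continuous-time Markov chain (CTMC). A network estimates the probability ratios, or discrete scores, that determine its reversal \cite{Cam22,LME23}. The cost of generating a sample is measured by the number of network evaluations and by the number of sequential rounds in which they can be made.

For independent flips on $\{0,1\}^d$ and general data, the existing guarantees are of two kinds:
\begin{itemize}
\item Uniformization has no discretization error. Chen and Ying \cite{CY24} run it on a time interval $[\delta,T]$ with $O(d(T+\log(1/\delta)))$ sequential evaluations. The KL error is at most the integrated score entropy loss plus an initialization term. They ask for faster algorithms and conjecture that order $d$ cannot be improved in general.
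\item Samplers that update many coordinates independently reach discretization error $\eta$ in $\tilde O(d/\eta)$ steps \cite{DHW26a}. This improves to $\tilde O(D/\eta)$ when the dual total correlation is at most $D$ \cite{DHW26b,CW26}.
\end{itemize}
We keep the guarantee of the first kind of sampler and improve the round complexity of both kinds. Our results are as follows:
\begin{itemize}
\item The reversed chain can be simulated with $(\log2+o(1))d\approx0.69\,d$ expected evaluations. A part $\tanh t$ of each reversed rate does not depend on the data and needs no evaluation. The remaining rates sum to about $d(1-\tanh t)$, whose integral is $d\log2$.
\item The same evaluations can be arranged in $\tilde O(\sqrt D)$ rounds without changing the output law. This is a quadratic improvement in $D$ and an exponential improvement in accuracy over $\tilde O(D/\eta)$. No smoothness, boundedness or pointwise accuracy of the learned score is required.
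\item A sampler whose KL error is within a constant factor of the loss needs $\Omega(d)$ evaluations, whether or not it follows the reversed chain. This proves the conjecture of \cite{CY24} for their guarantee. The square root in the round bound is also optimal.
\end{itemize}

\paragraph{Organization of this paper}
Section \ref{sec:pre} collects two tools for comparing and simulating jump processes. Section \ref{sec:frame} describes the model and the properties of the forward process that we use. Section \ref{sec:main} presents the algorithm, its guarantee and the lower bounds. The longer proofs are in Appendix \ref{app}.

\subsection{Related works}
\paragraph*{Theory of Discrete Diffusion Models}
Ren et al.\ \cite{Ren24} extended the analysis of uniformization to more general chains. Huang et al.\ \cite{Hua25} removed the boundedness assumption of \cite{CY24} by truncating the learned rates, and our projection step is a version of that idea. Dmitriev, Huang and Wei \cite{DHW26a} analyzed $\tau$-leaping without early stopping. Bounds in terms of dual total correlation are due to \cite{DHW26b,CW26} and to concurrent work of Wainwright, described in \cite{CW26}, which also covers total correlation. Proposition \ref{prop:tc} is the hypercube form of their estimate. We include a proof for completeness.

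\paragraph*{Parallel Sampling}
Speculative decoding checks a cheap draft by evaluating the model along it in parallel \cite{LKM23}. Hu et al.\ \cite{Hu25} draft from the diffusion model itself. Anari et al.\ \cite{Ana25} reach a square-root number of rounds for any-order autoregressive models and Gaussian diffusions, with exact or uniformly accurate oracles. We follow their balance between the number of drafts and the total drafting error. The acceptance rule that we use is the block verification of Sun et al.\ \cite{Sun25}. Our contribution to this part is to verify only the data-dependent jumps, to waste only an $o(1)$ fraction of the evaluations, and to bound the rounds under the score entropy loss alone.

\paragraph*{Lower Bounds}
Xun and Price \cite{XP26} used random codebooks to prove a $\tilde\Omega(\sqrt d)$ query bound for Gaussian diffusion. Chen and Wang \cite{CW26} proved the same bound for uniform diffusion. Wang and Zhang \cite{WZ26} determined how the Gaussian complexity depends on score accuracy. Theorem \ref{thm:work} adapts their hidden mixture and their summation over dyadic codebook sizes to the hypercube. Round lower bounds of order $d^{1/3}$, up to logarithms, are known for counting oracles \cite{AGR24} and Gaussian scores \cite{KW26}. Theorem \ref{thm:depth} uses the gated oracle of \cite{KW26}. We apply it to sparse codewords, whose sharper thresholds give the exponent $1/2$ in $D$.

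\section{Preliminaries on Jump Processes and Their Simulation}\label{sec:pre}
Logarithms are natural, and $\lesssim$ hides absolute constants. For positive numbers and vectors, let
\[
\psi(a,b)=a\log\frac ab-a+b,\qquad \ell(c,s)=\sum_i\psi(c_i,s_i).
\]
The function $\psi$ is homogeneous of degree one and satisfies
\begin{equation}\label{eq:psi}
\max\Big\{(\sqrt a-\sqrt b)^2,\frac{(a-b)^2}{2\max(a,b)}\Big\}\le\psi(a,b)\le\min\Big\{\frac{(a-b)^2}{b},\frac{(a-b)^2}{2\min(a,b)}\Big\}.
\end{equation}
It is the Bregman divergence of $a\log a$. Hence, if $\Phi''(a)\le C/a$ on an interval, the Bregman divergence of $\Phi$ is at most $C\psi$ there.

We regard a jump process as an initial state followed by events, each carrying one of finitely many marks. The following is the standard change of measure for such processes \cite[Chapter VI]{Bre81}.

\begin{proposition}\label{prop:path}
Let $\PP,\PP'$ be the laws of two such processes on a bounded interval. Suppose that their initial laws $\PP_0,\PP'_0$ are equivalent, and that their predictable intensity vectors $v(t),v'(t)$ are bounded above and away from zero. Then $\PP$ and $\PP'$ are equivalent. Their density ratio is the product of the initial ratio, the ratios $v_z/v'_z$ at the events, and $\exp\int\sum_z(v'_z-v_z)\dd t$. Moreover,
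\[
\KL(\PP\|\PP')=\KL(\PP_0\|\PP'_0)+\EE_{\PP}\int\ell(v(t),v'(t))\dd t .
\]
\end{proposition}

Uniformization draws the event times from a Poisson process and then draws the marks in order. Given the times, the marks form a word with known conditional probabilities. Block verification \cite{Sun25} generates several letters of such a word in one round.

Let $\mu$ (the target) and $\nu$ (the draft) be positive laws on words of length $n$. For a word $z$, put
\[
\Lambda_j=\frac{\mu(z_{1:j})}{\nu(z_{1:j})},\qquad \Lambda_j^*=\max_{0\le i\le j}\Lambda_i,\qquad w_j=\frac{\Lambda_j}{\Lambda^*_j},
\]
with $\Lambda_0=1$. For $j<n$, put $g_j(y)=\big(w_j\mu(y|z_{1:j})-\nu(y|z_{1:j})\big)_+$ and $|g_j|=\sum_yg_j(y)$.

The procedure draws $z\sim\nu$ and returns it with probability $w_n$. Otherwise it scans $j=n-1,\dots,0$ and stops at $j$ with probability $|g_j|/(1-w_j+|g_j|)$, where $0/0=1$. It then returns $(z_{1:j},y)$ with $y\sim g_j/|g_j|$ and declares a \emph{cut}. It uses only the $n$ conditional laws $\mu(\cdot|z_{1:j})$, $j<n$, which can be evaluated simultaneously.

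\begin{proposition}[Block verification]\label{prop:block}
The returned word and the cut indicator have the following joint law. Draw $z\sim\mu$ and an independent $E\sim\mathrm{Exp}(1)$. If $\log\Lambda_j>E$ for some $j$, return $z_{1:j}$ for the first such $j$ and declare a cut. Otherwise return $z$.
\end{proposition}
\begin{proof}
Count returning the draft as stopping at $n$. We claim that, given $z_{1:j}$, the procedure stops at an index at least $j$ with probability $w_j$. This holds for $j=n$. If it holds for $j+1$, the probability of stopping above $j$ is
\[
\sum_y\min\{\nu(y|z_{1:j}),\,w_j\mu(y|z_{1:j})\}=w_j-|g_j|.
\]
The probability of stopping at $j$ is then $|g_j|$, which proves the claim.

So the word $z_{1:j+1}$ is returned with a cut with probability
\[
\nu(z_{1:j})g_j(z_{j+1})=\mu(z_{1:j+1})\big(1/\Lambda_j^*-1/\Lambda^*_{j+1}\big),
\]
and $z$ is returned without a cut with probability $\mu(z)/\Lambda_n^*$. These are the stated probabilities, since $\PP(E\ge\log\Lambda_j^*)=1/\Lambda_j^*$.
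\end{proof}

\section{Framework of the Discrete Diffusion Model}\label{sec:frame}
\subsection{General procedure}
Let $p_0$ be any distribution on $\{0,1\}^d$. The forward process $(X_t)$ starts from $p_0$ and flips each coordinate independently at rate one. Write $p_t$ for its law and $\gamma$ for the uniform law. We index the reversed process by the same variable $t$, which then decreases. In state $x$, the reversed process flips coordinate $i$ at rate
\[
c_i(x,t)=\frac{p_t(x+e_i)}{p_t(x)},
\]
where addition is modulo 2.

A sampler has access to a measurable estimate $s(x,t)\in(0,\infty)^d$ of $c(x,t)$. An \emph{evaluation} returns this vector at one pair $(x,t)$. A \emph{round} is a batch of evaluations chosen before any of their answers is seen. Computation that does not involve $s$ is not counted.

\subsection{Properties of independent flips}
\paragraph*{Range and total mass of the score}
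After time $t$, a coordinate differs from its initial value with probability $\pi_t=(1-e^{-2t})/2$. The corresponding odds are $\theta_t=\pi_t/(1-\pi_t)=\tanh t$. Changing $x_i$ multiplies a transition probability over time $\tau$ by $\theta_\tau$ or by $1/\theta_\tau$. As in \cite{CY24}, Bayes' rule therefore gives
\begin{equation}\label{eq:bayes}
c_i(x,t)=\theta_\tau+(\theta_\tau^{-1}-\theta_\tau)\,\PP(X^i_{t-\tau}\ne x_i\mid X_t=x),\qquad 0<\tau\le t.
\end{equation}

\begin{proposition}\label{prop:range}
We have $\theta_t\le c_i(x,t)\le1/\theta_t$. For $\sigma\in(0,1]$ and $u>0$,
\[
\PP\Big(\sum_ic_i(X_t,t)>(1+\sigma)d+\frac{u}{\sigma\theta_t}\Big)\le e^{-u}.
\]
\end{proposition}
\begin{proof}
The range follows from \eqref{eq:bayes} with $\tau=t$. Let $K\sim\Bin(d,\pi_t)$ be the Hamming distance between $X_0$ and $X_t$, and let $\bar K=\EE[K|X_t]$. By Jensen's inequality,
\[
\EE e^{\sigma\bar K}\le\EE e^{\sigma K}\le e^{d\pi_t(\sigma+\sigma^2)}.
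\]
So $\bar K\le(1+\sigma)d\pi_t+u/\sigma$ with probability at least $1-e^{-u}$. Now use $\sum_ic_i=d\theta_t+(\theta_t^{-1}-\theta_t)\bar K$ and $(\theta_t^{-1}-\theta_t)\pi_t=1-\theta_t$.
\end{proof}

\paragraph*{The two ends of the time interval}
Let $H$ denote entropy. Convexity of KL, followed by the bound $\KL\le\chi^2$ in each coordinate, gives the first inequality below. The second follows from $\pi_\delta\le\delta\le1/2$.
\begin{equation}\label{eq:ends}
\KL(p_T\|\gamma)\le de^{-4T},\qquad H(X_\delta)-H(X_0)\le H(X_\delta|X_0)\le d\delta\log(e/\delta).
\end{equation}

\paragraph*{Dependence within a short step}
The total correlation and dual total correlation of the data are
\[
\TC=\sum_iH(X_0^i)-H(X_0),\qquad \DTC=H(X_0)-\sum_iH(X^i_0|X_0^{-i}),
\]
where $X^{-i}$ omits coordinate $i$. Both are at most $d\log2$. Write $\TC(X_a|X_b)=\sum_iH(X_a^i|X_b)-H(X_a|X_b)$. We measure step lengths with the increasing function $\xi(t)=\log\sinh2t$.

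\begin{proposition}[cf.\ \cite{DHW26b,CW26}]\label{prop:tc}
If $t_0>\dots>t_N>0$ and $\xi(t_k)-\xi(t_{k+1})\le\Delta\le1$ for all $k$, then
\[
\sum_k\TC(X_{t_{k+1}}|X_{t_k})\le e^6\Delta\min(\TC,\DTC).
\]
\end{proposition}
Appendix \ref{app:tc} contains the proof.

\section{Main Results}\label{sec:main}
Fix $T\ge1$ and $\delta,\eta\in(0,1/2]$. Fix also $D\in[1,d]$ with $D\ge\min(\TC,\DTC)$; the choice $D=d$ is always valid. Set
\[
L=\max\{T,\ \log(1/\delta),\ \log(16d/\eta)\},\qquad\sigma=L^{-2}.
\]

\subsection{Assumptions}
\begin{assumption}\label{as}
The score estimate satisfies $\displaystyle\int_\delta^T\EE\,\ell\big(c(X_t,t),s(X_t,t)\big)\dd t\le\epsilon$.
\end{assumption}
This is the accuracy assumption of \cite{CY24}. They divide the integral by $T-\delta$, so our $\epsilon$ corresponds to the term $T\epsilon$ in their theorem.

We replace their boundedness assumption by a projection. Define
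\[
\beta(t)=(1+\sigma)d+\frac{5L}{\sigma\theta_t},\qquad
\mathcal C_t=\Big\{v\in[\theta_t,1/\theta_t]^d:\ \sum_iv_i\le\beta(t)\Big\},
\]
and let $\Pi_tv$ minimize $\ell(w,v)$ over $w\in\mathcal C_t$. It is computed by scaling $v$ by a common factor and clipping the coordinates. Write $\bar s(x,t)=\Pi_ts(x,t)$.

\begin{proposition}\label{prop:proj}
For any positive random vectors $v(t)$ defined jointly with the forward process,
\[
\int_\delta^T\EE\,\ell(c(X_t,t),\Pi_tv(t))\dd t\le\int_\delta^T\EE\,\ell(c(X_t,t),v(t))\dd t+\eta.
\]
\end{proposition}
\begin{proof}
Let $w=\Pi_tv$. If $c\in\mathcal C_t$, first-order optimality gives
\[
\ell(c,v)-\ell(c,w)-\ell(w,v)=\sum_i(c_i-w_i)\log(w_i/v_i)\ge0.
\]
By Proposition \ref{prop:range}, the case $c\notin\mathcal C_t$ has probability at most $e^{-5L}$. In that case \eqref{eq:psi} gives $\ell(c,w)\le d\theta_t^{-3}\le8de^{3L}$. Its total contribution is at most $8Lde^{-2L}\le\eta$.
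\end{proof}

\subsection{Algorithm}
\paragraph*{Free flips and ticks}
We simulate the reversed chain $(Y_t)$ with rates $\bar s$. Put
\[
f(t)=(1-\sigma)\theta_t,\qquad\lambda(t)=(1+\sigma)\beta(t)-df(t).
\]
Each coordinate undergoes \emph{free flips} at rate $f(t)$. A separate Poisson process of rate $\lambda(t)$ produces \emph{ticks}. For a rate vector $v\in\mathcal C_t$, the outcome of a tick is
\begin{equation}\label{eq:tick}
\text{flip $i$ with probability }\frac{v_i-f(t)}{\lambda(t)},\qquad
\text{idle with probability }\frac{(1+\sigma)\beta(t)-\sum_iv_i}{\lambda(t)}.
\end{equation}
These probabilities are positive and sum to one, and coordinate $i$ flips at total rate $v_i$. Fix the initial state, the free flips and the tick times. Taking $v=\bar s(y,t)$, where $y$ is the state just before the tick, defines the target law $\mu$ of the outcomes.

\paragraph*{The draft}
Let $\Delta=1/(2\sqrt D)$ and $U\sim\mathrm{Unif}[0,1]$. The grid $T=t_0>\dots>t_N=\delta$ has as its interior points all $t\in(\delta,T)$ with $\xi(t)\in\Delta(U+\mathbb Z)$. Since $\xi(T)-\xi(\delta)\le3L$, we have $N\le6L\sqrt D+2$.

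On the cell $[t_{k+1},t_k]$, let $x=Y_{t_k}$ and $\hat s=\bar s(x,t_k)$. For $k=0$, use $\hat s=\one$ instead. Define laws $\omega^i_t$ on $\{0,1\}$ and rates $r_i$ by
\begin{equation}\label{eq:draft}
\omega_t^i(x_i)=\frac12\Big(1+e^{2(t_k-t)}\frac{1-\hat s_i}{1+\hat s_i}\Big),\qquad
r_i(y,t)=\frac{\omega_t^i(y_i+1)}{\omega^i_t(y_i)}.
\end{equation}
Since $|1-\hat s_i|/(1+\hat s_i)\le e^{-2t_k}$, each $\omega^i_t$ is positive. It solves the one-bit forward equation and has score $\hat s_i$ at $(x_i,t_k)$. Thus $r$ is a continuous-time form of Tweedie $\tau$-leaping \cite{LME23}.

Taking $v=\bar r:=\Pi_tr$ in \eqref{eq:tick} defines the draft law $\nu$. Once $\hat s$ is known, drafting within the cell needs no evaluation. Algorithm \ref{alg} lengthens its drafts slowly after a success and shortens them quickly after a cut.

\begin{algorithm}[ht]
\caption{Parallel uniformization with free flips}\label{alg}
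\begin{algorithmic}
\STATE {\bfseries Input:} A score estimate $s$ and parameters $T,\delta,\eta,D$.
\STATE Draw $Y_T\sim\gamma$, the grid, the free flips and the tick times. Set $h=1$.
\FOR{$k=0$ {\bfseries to} $N-1$}
\STATE Build the draft \eqref{eq:draft} for the cell $[t_{k+1},t_k]$.
\REPEAT
\STATE Take the next $\lfloor h\rfloor$ unresolved ticks of the cell, or all of them if fewer remain.
\STATE Run block verification on them, with $\mu,\nu$ conditioned on the committed outcomes.
\STATE Commit the returned outcomes.
\IF{a cut was declared}
\STATE Set $h\leftarrow(h+1)/2$.
\ELSIF{the block had $\lfloor h\rfloor$ ticks}
\STATE Call the block \emph{full} and set $h\leftarrow h+\sigma\lfloor h\rfloor$.
\ELSE
\STATE Call the block \emph{final} (it may be empty).
\ENDIF
\UNTIL{the block is final}
\ENDFOR
\STATE {\bfseries return} $Y_\delta$ with each bit flipped independently with probability $\pi_\delta$.
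\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Algorithm}
\paragraph*{Results for an arbitrary data distribution}
\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as} holds, and put
\[
\bar\epsilon=\epsilon+de^{-4T}+d\delta\log(e/\delta)+\eta,\qquad R_0=CL^8(\sqrt D+\bar\epsilon),
\]
where $C$ is a sufficiently large absolute constant. Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item Its output law $q$ satisfies $\KL(p_0\|q)\le\bar\epsilon$, and hence $\TV(p_0,q)\le\sqrt{\bar\epsilon/2}$.
\item Its expected number of evaluations is at most $d\log2+O(d/L+L^4)$.
\item There is an event $G$ of probability at least $1-4\bar\epsilon$ such that its number of rounds $R$ satisfies $\EE[R\one_G]\le4R_0$.
\item Let $a\in(0,1]$. Limit the number of rounds by an independent exponential variable of mean $R_0/(a\bar\epsilon)$, and return a uniform point if the limit would be exceeded. The resulting sampler has KL error at most $(1+a)\bar\epsilon$, satisfies item 2, and uses at most $8R_0/a$ rounds in expectation.
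\end{enumerate}
The choice $T=1+\log(d/\eta)$, $\delta=(\eta/4d)^2$ gives $\bar\epsilon\le\epsilon+3\eta$ and $L=O(\log(d/\eta))$. For $\eta\ge\exp(-d^{1/5})$, the bound in item 2 is then $(\log2+o(1))d$.
\end{theorem}

\begin{remark}
The output law does not depend on $D$. An underestimate of the correlation affects only items 3 and 4.
\end{remark}
\begin{remark}
Item 1 concerns $p_0$ itself. For this conclusion, \cite{CY24} also assume bounded probability ratios in the data. We have not optimized the power of $L$ in $R_0$. When $D/\eta\ll d$, the samplers of \cite{DHW26b,CW26} use fewer evaluations in total, but their accuracy then relies on the bound $D$.
\end{remark}
Appendix \ref{app:main} proves the theorem.

\paragraph*{Optimality of the number of evaluations}
The lower bounds apply to all randomized adaptive samplers, with queries at any $x$ and any $t>0$. Call a pair $(p_0,s)$ \emph{$\epsilon$-accurate} if Assumption \ref{as} holds with the integral taken over all of $(0,\infty)$.

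\begin{theorem}\label{thm:work}
There is an absolute constant $c_0>0$ such that the following holds for large $d$. Let
\[
e^{-c_0d}\le\epsilon\le\zeta\le c_0\min\{1,d^{1/4}\sqrt\epsilon\}.
\]
Suppose that a sampler achieves $\KL(p_0\|q)\le\zeta$ or $\TV(p_0,q)\le\zeta$ on every $\epsilon$-accurate pair. Then, given the exact score $s\equiv\one$ of the uniform distribution, it makes at least $c_0d\epsilon/\zeta$ evaluations in expectation.
\end{theorem}
Taking $\zeta$ to be a fixed multiple of $\epsilon$ gives $\Omega(d)$. Together with Theorem \ref{thm:main}, this shows that KL error $2\epsilon$ costs $\Theta(d)$ evaluations whenever $\exp(-d^{1/5})\le\epsilon\le c_0/2$. Appendix \ref{app:work} contains the proof.

\paragraph*{Optimality of the number of rounds}
\begin{theorem}\label{thm:depth}
There is an absolute constant $c_0>0$ with the following property. Fix $A>0$, let $d$ be large, and let $\log^4d\le D\le\sqrt d$. Consider a sampler that uses at most $d^A$ evaluations and at most $c_0\sqrt{D/\log^3d}$ rounds. There is a $d^{-A}$-accurate pair with $\max(\TC,\DTC)\le D$ on which its TV error is at least $0.9$.
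\end{theorem}
In this range of $D$, the round complexity is therefore $\tilde\Theta(\sqrt D)$. Appendix \ref{app:depth} contains the proof.

\section{Conclusion}
The guarantee of uniformization on the hypercube costs $\Theta(d)$ score evaluations, and these can be made in $\tilde O(\sqrt D)$ rounds. Two questions are not addressed here.

\paragraph*{The best constant}
The constant $\log2$ comes from following the data-dependent jumps one at a time. Theorem \ref{thm:work} does not exclude a smaller constant for samplers that use the consistency between neighboring score vectors.

\paragraph*{Wider ranges}
Our round lower bound covers $D\le\sqrt d$, and all our results concern binary coordinates. For larger alphabets, the data-independent part of the reversed rate is smaller, so the evaluation count needs a separate analysis.

\appendix
\section{Omitted Proofs}\label{app}
\subsection{Proof of Proposition \ref{prop:tc}}\label{app:tc}
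Let $\varphi(u,v)=\sum_iH(X_u^i|X_v^{-i})$ and $g=-\partial_1\partial_2\varphi$. Put $m_v^i=\EE[(-1)^{X_0^i}|X_v^{-i}]$. The conditional mean of $(-1)^{X_u^i}$ given $X_v^{-i}$ is $\rho m_v^i$, where $\rho=e^{-2u}$. Differentiating the binary entropy gives
\[
\partial_1\varphi(u,v)=\sum_i\EE\,\Phi_u(m_v^i),\qquad
\Phi_u(m)=2\rho m\operatorname{artanh}(\rho m),\qquad
\Phi_u''(m)=\frac{4\rho^2}{(1-\rho^2m^2)^2}.
\]
For $v<v'$, the Markov property gives $m^i_{v'}=\EE[m_v^i|X_{v'}^{-i}]$. So the mean of any convex function of $m_v^i$ is nonincreasing in $v$. In particular, $g\ge0$.

Next, $|\partial_u\log\Phi_u''(m)|\le4\coth2u=2\xi'(u)$. Hence $e^{2|\xi(u)-\xi(u')|}\Phi_{u'}-\Phi_u$ is convex, and the same monotonicity gives $g(u,v)\le e^{2|\xi(u)-\xi(u')|}g(u',v)$. Since $|(\log\xi')'|\le\xi'$, we obtain
\begin{equation}\label{eq:harnack}
\frac{g(u,v)}{\xi'(u)}\le e^{3|\xi(u)-\xi(u')|}\,\frac{g(u',v)}{\xi'(u')}.
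\end{equation}

Differentiating the joint entropy in the time of one coordinate at a time shows that $\frac{\mathrm d}{\mathrm dt}H(X_t)=\partial_1\varphi(t,t)$. Consequently,
\begin{align*}
\iint_{u<v}g&=\int_0^\infty[\partial_1\varphi(u,u)-\partial_1\varphi(u,\infty)]\dd u=\TC,\\
\iint_{u>v}g&=\int_0^\infty[\partial_1\varphi(u,0)-\partial_1\varphi(u,u)]\dd u=\DTC.
\end{align*}
For $a<b$, expand $H(X_a^i|X_b)$ and $H(X_a|X_b)$ by the chain rule. The entropies of the noise between $a$ and $b$ cancel, leaving
\[
\TC(X_a|X_b)=H(X_b)-H(X_a)-\varphi(b,b)+\varphi(a,b)=\iint_{a<u<v<b}g.
\]
The sum in the proposition is thus at most the integral of $g$ over the strip $0\le\xi(v)-\xi(u)\le\Delta$. For fixed $v$, \eqref{eq:harnack} bounds the integral over $u$ in this strip by $e^3\Delta\,g(v,v)/\xi'(v)$. Applied on an interval of $\xi$-length one on either side of $v$, it also gives
\[
\frac{g(v,v)}{\xi'(v)}\le e^3\min\Big\{\int_0^vg(u,v)\dd u,\ \int_v^\infty g(u,v)\dd u\Big\}.
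\]
Integrating over $v$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We first bound the error of the draft. In the lemma, the draft is built from the states $X_{t_k}$ of the true process.

\begin{lemma}\label{lem:draft}
Averaging also over the grid, $\displaystyle\EE\int_\delta^T\ell\big(c(X_t,t),\bar r(X_t,t)\big)\dd t\lesssim\sqrt D+\bar\epsilon$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:proj}, it suffices to treat $r$. Fix a cell $[a,b]$ of length $\tau$. Since $\xi'$ decreases,
\[
\tau\le\Delta/\xi'(b)=\tfrac12\Delta\tanh2b\le\theta_b/2.
\]
Given $X_b=x$, the true chain and the chain with rates $r$ are both reversals of independent flips. Given also their state at time $a$, they have the same bridge law. By Proposition \ref{prop:path}, the cell's contribution is therefore the expected KL divergence between their laws at time $a$. The second law is a product, so the contribution equals
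\[
\TC(X_a|X_b)+\sum_i\EE\,\KL\big(\Ber(m(c_i))\,\|\,\Ber(m(\hat s_i))\big),\qquad m(v)=\frac{v-\theta_\tau}{\theta_\tau^{-1}-\theta_\tau}.
\]
Here $c_i=c_i(X_b,b)$, and we applied \eqref{eq:bayes} to both chains.

On $[\theta_b,1/\theta_b]$, the negative binary entropy of $m(v)$ has second derivative
\[
\sinh\tau\cosh\tau\Big(\frac1{v-\theta_\tau}+\frac1{\theta_\tau^{-1}-v}\Big)\le\frac{6\tau}{v}.
\]
So the sum over $i$ is at most $6\tau\,\EE\,\ell(c,\hat s)$. For the first cell this is $O(de^{-4T})$, by \eqref{eq:psi} and Proposition \ref{prop:range}.

The interior grid points have mean density $\xi'(t)/\Delta$, and $\tau\le\Delta/\xi'(b)$. The other cells therefore contribute on average at most $6\int_\delta^T\EE\,\ell(c,\bar s)\dd t\le6(\epsilon+\eta)$. Finally, Proposition \ref{prop:tc} bounds the sum of the total correlations by $e^6\Delta D\lesssim\sqrt D$.
\end{proof}

\paragraph*{Three marked processes}
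Given the grid, define three laws by the following intensities, evaluated along the current path.
\[
\begin{array}{c|cccc}
&\text{initial law}&\text{free flip of }i&\text{tick flipping }i&\text{idle tick}\\\hline
\hat\PP&\gamma&f&\bar s_i-f&(1+\sigma)\beta-\sum_i\bar s_i\\
\QQ&\gamma&f&\bar r_i-f&(1+\sigma)\beta-\sum_i\bar r_i\\
\PP^*&p_T&c_if/\bar s_i&c_i(1-f/\bar s_i)&(1+\sigma)\beta-\sum_i\bar s_i
\end{array}
\]
Each law also includes the shift $U$ and independent variables $E_1,E_2,\ldots\sim\mathrm{Exp}(1)$. Under $\PP^*$, the state follows the true reversed process. The laws $\hat\PP$ and $\QQ$ have the same total intensity, so $\mathrm d\hat\PP/\mathrm d\QQ$ is the product over the ticks of the conditional ratios $\mu/\nu$.

Divide any marked path into blocks as follows, updating $h$ as in the algorithm. Block $j$ is cut at the first tick where the logarithm of this product, taken from the start of the block, exceeds $E_j$. If no cut occurs, it ends after $\lfloor h\rfloor$ ticks or at the end of the cell, whichever comes first. The block boundaries are stopping times when $U$ and the $E_j$ are included in the initial information.

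By Proposition \ref{prop:block} and induction over the blocks, the path and the blocks of Algorithm \ref{alg} have exactly this law under $\hat\PP$. In particular, $R$ is a function on the common sample space and can also be studied under $\PP^*$.

\paragraph*{Proof of the KL divergence bound}
Propositions \ref{prop:path} and \ref{prop:proj}, homogeneity of $\psi$, and \eqref{eq:ends} give
\[
\KL(\PP^*\|\hat\PP)=\KL(p_T\|\gamma)+\int_\delta^T\EE\,\ell(c,\bar s)\dd t\le de^{-4T}+\epsilon+\eta.
\]
Extend $\hat\PP$ by the last step of the algorithm. Extend $\PP^*$ by drawing $X_0$ from its posterior given $X_\delta$. The forward kernel is symmetric, so this adds
\[
\EE\log\frac{p_0(X_0)}{p_\delta(X_\delta)}=H(X_\delta)-H(X_0)
\]
to the divergence. By \eqref{eq:ends}, the extended laws have divergence at most $\bar\epsilon$. Data processing and Pinsker's inequality prove item 1.

\paragraph*{Proof of the bound on evaluations}
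Let $M$ be the number of ticks. We have $\lambda\le d(1-\theta_t)+4\sigma d+10L/(\sigma\theta_t)$. Also $\int_0^\infty(1-\theta_t)\dd t=\log2$ and $\int_\delta^T\theta_t^{-1}\dd t\le2L$. Therefore
\[
\hat\EE M\le d\log2+4d/L+20L^4.
\]
A block without a cut commits one tick per evaluation. A cut block commits at least one tick, so it wastes at most $h-1$ evaluations. This is twice the resulting decrease of $h$.

The variable $h$ starts at one, never falls below one, and increases by at most $\sigma M$ in total. The total waste is thus at most $2\sigma M$. Including one evaluation per cell, the algorithm uses at most $(1+2\sigma)M+N$ evaluations. Since $N\lesssim L\sqrt d\le d/L+L^3$, item 2 follows.

\paragraph*{Divergence from the draft}
We claim that
\begin{equation}\label{eq:K}
\mathcal K:=\KL(\PP^*\|\QQ)+\KL(\PP^*\|\hat\PP)\lesssim\sigma^{-1}(\sqrt D+\bar\epsilon).
\end{equation}
Apply Proposition \ref{prop:path} to the first term. The two marks that flip coordinate $i$ contribute
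\[
\psi(c_i,\bar r_i)+c_i\KL\big(\Ber(f/\bar s_i)\|\Ber(f/\bar r_i)\big)
\le\psi(c_i,\bar r_i)+\frac f\sigma\,\psi\Big(\frac{c_i}{\bar s_i},\frac{c_i}{\bar r_i}\Big).
\]
Indeed, both Bernoulli parameters are at most $1-\sigma$, and $1/(z(1-z))\le1/(\sigma z)$ in that range.

Young's inequality $x\log(1/y)\le x\log x-x+1/y$ implies $\psi(x,y)\le2\psi(x,1)+y+1/y-2$. Since $f\le\min(c_i,\bar s_i,\bar r_i)$, \eqref{eq:psi} gives
\[
f\,\psi\Big(\frac{c_i}{\bar s_i},\frac{c_i}{\bar r_i}\Big)\le2\psi(c_i,\bar s_i)+\frac{f(c_i-\bar r_i)^2}{c_i\bar r_i}\le2\psi(c_i,\bar s_i)+2\psi(c_i,\bar r_i).
\]
Both idle intensities are at least $\sigma\beta$. By \eqref{eq:psi} and Cauchy--Schwarz, the idle mark contributes at most
\[
\frac{\big(\sum_i(\bar s_i-\bar r_i)\big)^2}{2\sigma\beta}\le\frac2\sigma\sum_i\big(\sqrt{\bar s_i}-\sqrt{\bar r_i}\big)^2\le\frac4\sigma\big(\ell(c,\bar s)+\ell(c,\bar r)\big).
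\]
The whole integrand is at most $7\sigma^{-1}(\ell(c,\bar s)+\ell(c,\bar r))$. Lemma \ref{lem:draft} now gives \eqref{eq:K}.

\paragraph*{Proof of the bounds on rounds}
Let $J=N+J_{\rm full}+J_{\rm cut}$ be the number of blocks, so that $R\le J+N$. Under $\PP^*$, the tick intensity is at most $\lambda+\sum_ic_i$, and $\EE^*\sum_ic_i=d$. Hence $\EE^*M\lesssim dL+L^4$. Since $J\le M+N$, also $\EE^*J<\infty$.

A full block multiplies $h$ by at least $1+\sigma/2\ge2^{\sigma/2}$. A cut multiplies it by at least $1/2$. As $h\le1+M$ throughout,
\begin{equation}\label{eq:J}
J\le N+\frac3\sigma J_{\rm cut}+\frac2\sigma\log_2(1+M).
\end{equation}
Put $x=\sigma/6$. The variable $E_j$ is independent of the event that block $j$ is started. So the expected number of blocks with $E_j\le x$ is at most $x\,\EE^*J$.

To count the other cuts, let $A_j$ and $B_j$ be the increments over block $j$ of the log-density processes of $\PP^*$ with respect to $\QQ$ and $\hat\PP$. Set them to zero for $j>J$. The laws are equivalent, so optional stopping gives $\EE^*e^{-A_j}=\EE^*e^{-B_j}=1$. Let $\chi(y)=y+e^{-y}-1\ge0$. The chain rule and data processing at the end of block $n$, followed by $n\to\infty$, give
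\[
\sum_j\EE^*[\chi(A_j)+\chi(B_j)]=\sum_j\EE^*[A_j+B_j]\le\mathcal K.
\]
If block $j$ is cut and $E_j>x$, then $A_j-B_j>x$. One of $|A_j|,|B_j|$ then exceeds $x/2$, so $\chi(A_j)+\chi(B_j)\ge x^2/12$. It follows that
\[
\EE^*J_{\rm cut}\le x\,\EE^*J+12\mathcal K/x^2.
\]
Insert this in \eqref{eq:J} and move $\frac12\EE^*J$ to the left. We obtain
\[
\EE^*R\lesssim L\sqrt D+\sigma^{-1}L+\sigma^{-3}\mathcal K\lesssim L^8(\sqrt D+\bar\epsilon).
\]
Choose $C$ so that $\EE^*R\le R_0$.

Let $G=\{\mathrm d\hat\PP/\mathrm d\PP^*\le4\}$. Then $\hat\EE[R\one_G]\le4R_0$, and
\[
\hat\PP(G^c)\le4\int\big(\sqrt{\mathrm d\hat\PP}-\sqrt{\mathrm d\PP^*}\big)^2\le4\KL(\PP^*\|\hat\PP)\le4\bar\epsilon.
\]
This proves item 3.

For item 4, let $m=R_0/(a\bar\epsilon)$. A run finishes within the limit with conditional probability $e^{-R/m}$. The new output law therefore dominates the output marginal of the measure $e^{-R/m}\hat\PP$. By the log-sum inequality for the extended laws, its KL error is at most $\bar\epsilon+\EE^*R/m\le(1+a)\bar\epsilon$. Its expected number of rounds is at most $\hat\EE[R\one_G]+m\hat\PP(G^c)\le8R_0/a$. Stopping early cannot add evaluations.\qed

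\subsection{Proof of Theorem \ref{thm:work}}\label{app:work}
\paragraph*{The instances}
Take $c_0\le1/20$. Put $\alpha=8\zeta\le1/2$, $n=\lfloor d/4\rfloor$ and $\vartheta=c_1\epsilon/\alpha$, where $c_1$ is a small absolute constant. Draw $m$ uniformly from $\{1,\dots,n\}$, and then $M=2^m$ independent uniform points $z_j$. Let
\[
p_0=(1-\alpha)\gamma+\frac\alpha M\sum_j\delta_{z_j}.
\]
If $K_j$ is the distance from $x$ to $z_j$, then
\[
F(x):=2^dp_t(x)=1-\alpha+\sum_jw_j,\qquad w_j=w(K_j),\qquad w(k)=\alpha2^{d-m}(1-\pi_t)^d\theta_t^{k}.
\]
Let $t_*=1/100$. Call $(x,t)$ \emph{open} if $t\ge t_*$ and some $w_j\ge\vartheta$, or if $t<t_*$ and some $K_j\le d/8$. The oracle returns $c(x,t)$ at open pairs and $\one$ elsewhere.

Fix $(x,t)$. Let $\EE'$ denote expectation over a point $z$ that differs from $x$ in each bit independently with probability $\pi_t$. Given $m$, every function $\phi$ satisfies
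\begin{equation}\label{eq:plant}
M\,\EE[w_1\phi(z_1)]=\alpha\,\EE'\phi(z).
\end{equation}
For fixed $z$, the weight $w$ halves when $m$ increases by one. Summing geometric series gives
\begin{equation}\label{eq:dyadic}
\EE_m[w\one_{w<\vartheta}]\le\frac{2\vartheta}n,\qquad\EE_m[w^{-1}\one_{w\ge\vartheta}]\le\frac2{n\vartheta}.
\end{equation}

\paragraph*{A fixed query is rarely open}
For $t\ge t_*$, a union bound with \eqref{eq:plant} and \eqref{eq:dyadic} bounds the probability by $2\alpha/(n\vartheta)$. For $t<t_*$, Hoeffding's inequality bounds it by $2^{d/4}e^{-9d/32}\le e^{-d/10}$. For large $d$ the first bound is the larger, because $\alpha\ge\epsilon\ge e^{-d/20}$.

\paragraph*{The oracle is accurate}
By \eqref{eq:psi}, the loss at time $t$ is at most
\begin{equation}\label{eq:hiddenloss}
2^{-d}\sum_{x\text{ not open}}\ \sum_i\frac{(F(x+e_i)-F(x))^2}{F(x)}.
\end{equation}
Here $F\ge1/2$ and $F(x+e_i)-F(x)=\sum_jw_j(b_j-1)$. The factor $b_j$ equals $\theta_t$ if $z_j$ agrees with $x$ in coordinate $i$, and $1/\theta_t$ otherwise.

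Suppose that $t\ge t_*$. At a pair that is not open, this difference equals $\sum_jV_j$, where $V_j=w_j(b_j-1)\one_{w_j<\vartheta}$. Given $m$, independence yields
\[
\EE\Big(\sum_jV_j\Big)^2\le M\EE V_1^2+(M\EE V_1)^2.
\]
We have $|b_j-1|\lesssim e^{-2t}$. By \eqref{eq:plant} and \eqref{eq:dyadic}, the first term averages over $m$ to $O(e^{-4t}\alpha\vartheta/n)$.

For the second term, let $k_m$ be the largest integer, possibly negative, with $w(k_m)\ge\vartheta$. Conditioning on coordinate $i$ in \eqref{eq:plant} gives
\[
M\EE V_1=\alpha e^{-2t}\,\PP\big(\Bin(d-1,\pi_t)=k_m\big).
\]
Each integer equals $k_m$ for at most $1+\log_2(1/\theta_{t_*})=O(1)$ values of $m$. Every atom of this binomial law is $O(d^{-1/2})$. So the second term averages to $O(e^{-4t}\alpha^2/(n\sqrt d))$. Summing over $i$ and integrating, the expected loss on $[t_*,\infty)$ is $O(\alpha\vartheta+\alpha^2/\sqrt d)$.

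Suppose now that $t<t_*$. Each summand of \eqref{eq:hiddenloss} is at most $\theta_t^{-2}\sum_jw_j$. The loss at time $t$ is therefore at most
\[
d\theta_t^{-2}\,\PP(\Bin(d,\pi_t)>d/8)\le d\pi_t^{-2}(8e\pi_t)^{d/8}\lesssim e^{-d/10}.
\]
The total expected loss is thus $O((c_1+c_0^2+e^{-d/20})\epsilon)$. For small $c_0,c_1$ and large $d$, this is at most $\epsilon/2$. By Markov's inequality, the instance is $\epsilon$-accurate with probability at least $1/2$.

\paragraph*{Counting the queries}
Let $S=\{z_1,\dots,z_M\}$, so that $p_0(S)\ge\alpha$. On an accurate instance we must have $q(S)\ge\alpha/2$. Otherwise $\TV>\zeta$ and
\[
\KL\ge\psi(p_0(S),q(S))\ge\psi(\alpha,\alpha/2)>\zeta.
\]
Averaged over instances, the output therefore lies in $S$ with probability at least $\alpha/4$.

Couple this run with the run on $s\equiv\one$, using the same random seed. The latter run is independent of the instance; let $Q$ be its expected number of queries. The two runs agree unless one of those queries is open. Hence
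\[
\frac\alpha4\le2^{-3d/4}+Q\,\frac{2\alpha}{n\vartheta}.
\]
For large $d$, this gives $Q\ge n\vartheta/16=c_1n\epsilon/(128\zeta)$. Decreasing $c_0$ if necessary proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:depth}}\label{app:depth}
Call a quantity \emph{negligible} if it is $d^{-\omega(1)}$, uniformly in the other parameters.

\paragraph*{The instances}
For a small absolute constant $c_1$, set
\[
B=\Big\lfloor c_1\sqrt{D/\log^3d}\Big\rfloor,\quad r=\lceil\log d\rceil,\quad k=20Br^2,\quad m=\lfloor d/B\rfloor,\quad u_j=\frac{e^{-j/B}}k,
\]
where $0\le j\le B+1$. Split the coordinates into $B$ groups of size $m$, and fix any remaining coordinates to zero. Let $\nu_0$ be the uniform law on vectors of weight $k$ in $\{0,1\}^m$, and let $\nu_t$ be its noised version.

Codebook $j\in\{1,\dots,B\}$ consists of $M_j=\lceil u_j^{-k}\rceil$ independent draws from $\nu_0$, and the codebooks are independent. Let $p_0^j$ be its empirical law, and let $p_0$ be the product of these laws. Every sample has weight $Bk$. For small $c_1$, concavity of entropy therefore gives
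\[
\max(\TC,\DTC)\le\sum_iH(X_0^i)\le Bk\log(ed)\le D.
\]
The range of $D$ implies
\begin{equation}\label{eq:scales}
B\to\infty,\qquad mu_j/B^2\gtrsim\log^4d,\qquad k=o(mu_j/B).
\end{equation}
At time $t$, the weight of a noised codeword is within $k$ of a $\Bin(m,\pi_t)$ variable. By \eqref{eq:scales} and Chernoff's bound, deviations of order $mu_j/B$ have negligible probability whenever $\pi_t\le u_0$.

Put $v_j=u_je^{-1/(2B)}$. Say that $y\in\{0,1\}^m$ \emph{passes test $j$} if its weight is at most $mv_j$ and it contains at least $k-r$ of the ones of some word of codebook $j$. Every word of codebook $j$ passes. We need three estimates.

\smallskip\noindent(i) \emph{A vector independent of codebook $j$ passes test $j$ with negligible probability.}
A union bound over the words and their omitted ones bounds this probability by
\[
M_jk^rv_j^{k-r}\le2e^{-10r^2}(e^3k^2)^r\le2e^{-5r^2}.
\]

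\smallskip\noindent(ii) \emph{If $\pi_t\le u_{j+1}$, a sample from $p^j_t$ fails test $j$ with probability at most $d^{-\omega(1)}\sqrt{\pi_t}$.}
Its weight exceeds $mv_j$ with negligible probability. It loses more than $r$ ones with probability at most $(k\pi_t)^r/r!\le1/r!$, which is also negligible. Failure requires at least one flip, so its probability is also at most $m\pi_t$. Take the geometric mean of the two bounds.

\smallskip\noindent(iii) \emph{Using the score of $\nu_t$ in group $j$ at all times with $\pi_t\ge u_{j-1}$ has negligible expected loss.}
Let $t$ satisfy $\pi_t=u_{j-1}$. The forward processes started from $p_t^j$ and $\nu_t$ have path divergence $\KL(p_t^j\|\nu_t)$. By Proposition \ref{prop:path} applied to their reversals, this quantity bounds the loss.

We use the usual soft-covering argument. Draw $z\sim\nu_0$, draw $y$ from the forward kernel $P_t(z,\cdot)$, and let $W=P_t(z,y)/\nu_t(y)$. Jensen's inequality over the other $M_j-1$ codewords gives
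\[
\EE\,\KL(p_t^j\|\nu_t)\le\EE\log(1+W/M_j).
\]
Always $W\le\binom mk\le2^d$. If $y$ has weight $|y|>k$, each weight-$k$ vector contained in $y$ maximizes $P_t(\cdot,y)$ on the support of $\nu_0$. Hence
\[
W\le\binom mk\Big/\binom{|y|}k\le\Big(\frac m{|y|-k}\Big)^k.
\]
Except with negligible probability, $|y|-k\ge mu_je^{1/(2B)}$. In that case $W/M_j\le e^{-10r^2}$, which proves (iii).

\paragraph*{The oracle}
Let $J(t)$ be the number of $j\in\{1,\dots,B\}$ with $\pi_t\le u_{j+1}$. If some group $j\le J(t)$ of the query fails its test, return $\one$. Otherwise return the score of $\nu_t$ in the groups $j\ge J(t)+3$, and the true score in all other coordinates.

A group $j\ge J(t)+3$ has $\pi_t>u_{J(t)+2}\ge u_{j-1}$, so (iii) controls the loss in the second case. The first case occurs only when $\pi_t\le1/k$, and then $\ell(c,\one)\lesssim d\pi_t^{-1}\log(1/\pi_t)$. By (ii), it contributes at most
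\[
d^{-\omega(1)}\int_0^{1/k}\pi^{-1/2}\log(1/\pi)\dd\pi.
\]
The expected total loss is therefore negligible. The instance is $d^{-A}$-accurate with probability $1-o(1)$.

\paragraph*{Each round exposes at most two codebooks}
Consider a sampler with fewer than $B/2$ rounds. Simulate it by answering every query of round $l$ as though it failed test $2l-1$. A query with $J(t)\ge2l-1$ then receives $\one$. Any other query receives an answer determined by the first $2l$ codebooks.

By induction, the simulated queries of round $l$ depend only on the seed and the first $2l-2$ codebooks. By (i) and a union bound, with probability $1-o(1)$ no query in any round $l$ passes test $2l-1$. On this event the simulation agrees with the real run.

The simulated output is independent of codebook $B$, so by (i) it passes test $B$ with probability $o(1)$. The same then holds for the real output, on average over the instances. Some accurate instance therefore has an output that passes test $B$ with probability at most $0.1$. A sample from $p_0$ always passes, so the TV error on that instance is at least $0.9$. Taking $c_0=c_1/4$ finishes the proof.\qed

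\end{document}
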